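# Asynchronous Cellular Learning Automata with Bursty Clocks: The Outcomes of Finite Two-Action Rules without Ties Are the Sink Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies time-driven cellular learning automata in which every cell runs the unmodified linear reward-inaction algorithm with positive reward probabilities. The cells are woken by independent clocks whose waiting times follow a power law with tail index in $(0,1)$. For finitely many two-action cells and any rule without ties, we determine the possible outcomes as the learning parameter tends to zero. From every interior start, a profile keeps a positive probability of being the final one if and only if it lies in a sink equilibrium. Hence the final profile is compatible with probability tending to one exactly when the rule is weakly acyclic. Sufficiency extends to any number of actions and, under a local form of weak acyclicity, to each cell of an infinite lattice. It fails for step-driven activation and for clocks with a finite moment of order greater than one.

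## I. Introduction

A cellular automaton is a network of simple cells, each of which interacts only with its neighbors. A learning automaton draws actions from a probability vector $p$ and revises $p$ according to the response of its environment. Under the linear reward-inaction algorithm $L_{R-I}$ with learning parameter $0<a<1$, a reward for action $y$ gives

$$p\leftarrow(1-a)p+a\,e_y, \tag{1}$$

and a penalty leaves $p$ unchanged [2]. A cellular learning automaton (CLA) places such an automaton in every cell and rewards it according to a local rule. One hopes that it ends in a *compatible* configuration, that is, a Nash equilibrium of the rule. The basic question is for which rules this happens, and what happens for the others.

Beigy and Meybodi [1] introduced the asynchronous CLA (ACLA), in which an inactive cell holds the action it chose last. They distinguished *step-driven* activation from *time-driven* activation by internal clocks. They analyzed the first through an ordinary differential equation (ODE) and stated a convergence theorem for commutative rules, to which we return in Section V. As for other games of automata [3], [4], the ODE is the replicator equation. Analyses of related algorithms treat asynchrony as a disturbance that the limiting dynamics survive [5], [6].

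For a general rule the natural candidates for the outcomes are the *sink equilibria* [7], the terminal strongly connected components of the graph of profitable unilateral deviations. Papadimitriou and Piliouras [8] proposed them as a description of the long-run behavior of learning. Every attractor of the replicator equation contains one [9], but Biggar and Papadimitriou [10] showed, using games with more than two actions, that the correspondence is not one-to-one. Payoff-based algorithms are known for weakly acyclic games, but they rely on added experimentation, aspiration levels or phases of fixed play [11]–[13].

We show that time-driven activation alone makes the sink equilibria the exact answer for two-action $L_{R-I}$ automata. The clocks are *bursty*: their waiting times follow a power law with tail index in $(0,1)$. Heavy-tailed waiting times are common in human activity [14]. The clocks depend neither on the rule nor on $a$. For rules with positive reward probabilities and no ties, and for interior starts, we prove the following as $a\to0$.

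1. With finitely many two-action cells, the final profile lies in a sink equilibrium with probability tending to one. Every profile of every sink equilibrium occurs with probability bounded away from zero, and every sink equilibrium is stable (Theorem 1).
2. With any number of actions and any lattice of bounded degree, a cell at which the rule is weakly acyclic ends at a best reply with probability tending to one (Theorem 2).
3. For step-driven activation, or clocks with a finite moment of order greater than one, a weakly acyclic three-cell rule ends outside its only sink equilibrium from an open set of starts (Theorem 3).

Long bursts of a single cell produce best replies, and this leads the ACLA into a sink equilibrium. The difficulty is to keep it there, because cells that change their preferred action simultaneously can leave it. We exclude this by means of an explicit measure that is exactly sub-invariant for the ACLA, whatever the rule, the learning parameter and the order of activation. It is a stochastic counterpart of the volume preservation of the replicator equation [15].

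Section II defines the model. Section III determines its outcomes, and Section IV treats weakly acyclic rules on general lattices. Section V gives examples and Section VI concludes.

## II. Time-Driven Cellular Learning Automata

*Definition 1:* A time-driven ACLA consists of the following.

1. A finite or countable graph $V$ of bounded degree, whose vertices are the cells.
2. For each cell, a set of between $2$ and $m$ actions. A *profile* $\alpha$ assigns an action to every cell.
3. A rule $\mathcal F^i(\alpha)\in[0,1]$, depending only on the actions of $i$ and its neighbors.
4. Activation times $T_{i,1}<T_{i,2}<\cdots$ for each cell $i$.

Cell $i$ stores a probability vector $p_i$ and holds an action $\alpha_i$, initially drawn independently from $p_i(0)$. When activated, it draws a new $\alpha_i$ from $p_i$, is rewarded with probability $\mathcal F^i(\alpha)$, and applies $L_{R-I}$.

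Throughout, we assume that there are $f,\gamma,p_*>0$ such that, for all cells, profiles and actions $y\ne r$,

$$\mathcal F^i\ge f,\qquad |\mathcal F^i(y,\alpha_{-i})-\mathcal F^i(r,\alpha_{-i})|\ge\gamma,\qquad p_{iy}(0)\ge p_* . \tag{2}$$

*Definition 2:* The clocks are *bursty* if all waiting times $T_{i,k}-T_{i,k-1}$ (with $T_{i,0}=0$) are independent, and those of cell $i$ have a density $\varphi_i$ on $[1,\infty)$ with

$$c_1t^{-1-\nu}\le\varphi_i(t)\le c_2t^{-1-\nu},$$

for fixed $0<\nu<1$ and $c_1,c_2>0$.

The clocks are bursty until Section V. A given cell is then activated in a time interval of length $h$ with probability $O(h)$. For small $h$ the activated cells form finite clusters, so the process is well defined for infinite $V$ as well.

### A. Definitions and Notations

We write $L=\log(1/a)$. The letters $c,C$ denote positive constants independent of $a$, and $a$ is always small enough in terms of the rule, the clocks and $p_*$.

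*Definition 3:* The *best reply* of cell $i$ to $\alpha$ maximizes $\mathcal F^i(\cdot,\alpha_{-i})$. A profile is *compatible* if every cell holds its best reply. An *improvement path* is a sequence of profiles in which each step changes the action of one cell $i$ and increases $\mathcal F^i$.

*Definition 4:* Let $V$ be finite. A *sink equilibrium* is a minimal nonempty set of profiles that no improvement path leaves. The rule is *weakly acyclic* [16] if from every profile some sequence of single-cell best replies leads to a compatible profile.

Any two profiles of a sink equilibrium are joined by an improvement path. The one-point sink equilibria are the compatible profiles.

*Lemma 1:* If $1-p_{iy}\le q$ at a stopping time, then cell $i$ later chooses an action other than $y$ with conditional probability at most $q/(af)$. Almost surely, every cell eventually chooses only one action, denoted by $\alpha_i^\infty$.

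*Proof:* While only $y$ is chosen, each activation multiplies $1-p_{iy}$ by $1-a$ with probability at least $f$. The first different choice therefore occurs at activation $k+1$ with probability at most $q(1-af)^k$. Summing gives the first claim.

From any state, with probability at least $(f/m)^k$, the most likely action is chosen and rewarded $k$ times in a row. Take $(1-a)^k\le af/2$. The conditional probability that the choices become constant is then always at least $(f/m)^k/2$. By Lévy's zero-one law they become constant almost surely. ■

### B. A Single Automaton

In this subsection the activation times are fixed. A *run* of a cell is a sequence of its activations during which no neighbor is activated. By (1), during the first $L/(10a)$ activations of a cell,

$$\text{all its action probabilities are at least } a^{1/5}. \tag{3}$$

*Lemma 2:* (a) Let $F_y(l)$ be the reward probability of action $y$ at the $l$th activation of cell $i$. With probability at least $1-Ca^{1/2}$, for all $y,r$ and all $k\le L/(10a)$, the change of $\log(p_{iy}/p_{ir})$ over the first $k$ activations is within $1$ of $a\sum_{l\le k}(F_y(l)-F_r(l))$.

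(b) Suppose that cell $i$ has a run of length $l\ge\sqrt L/a$ after $h\le\gamma l/8$ earlier activations, with $h+l\le L/(10a)$. With probability at least $1-Ce^{-c\sqrt L}$, it ends the run holding its best reply $y$, and

$$1-p_{iy}\le m\,e^{-\gamma a(h+l)/2}. \tag{4}$$

*Proof:* (a) A reward for $y$ raises the log-ratio by $\log\bigl(1+\frac a{(1-a)p_{iy}}\bigr)$. A reward for $r$ lowers it by the corresponding amount, and nothing else changes it. By (3), the increment has conditional mean $a(F_y-F_r)+O(a^{9/5})$ and second moment $O(a^{9/5})$. Doob's inequality gives the claim.

(b) On the event in (a), both before and after the last activation of the run, every $r\neq y$ satisfies

$$\log(p_{iy}/p_{ir})\ge\gamma a(l-1)-ah-C\ge\gamma a(h+l)/2 .$$

This gives (4) and also bounds the probability that the last choice is not $y$. ■

The next lemma uses the exponential supermartingale of Norman [17].

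*Lemma 3:* Consider a two-action cell whose neighbors hold fixed actions. Let $x_k$ be the probability of its best reply after $k$ activations. The following hold with constants independent of $x_0$.

(a) For every interval $I$ of length at most $3a$, $\ \mathrm E\sum_{k\ge0}x_k(1-x_k)\mathbf 1\{x_k\in I\}\le C$.

(b) There is $C_1$ such that, with probability at least $1/2$, $\min(x_k,1-x_k)\le a^2$ for some $k\le C_1L/a$.

(c) If $x_0\ge a^{1/5}$, then $x_k$ ever falls to $a^2$ or below with probability at most $a$.

*Proof:* The variable $\Delta=(x_{k+1}-x_k)/a$ lies in $[-1,1]$. Its conditional mean is at least $\gamma x_k(1-x_k)$, and its conditional second moment is at most $x_k(1-x_k)$. Put $\lambda=\gamma/2$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,

$$\mathrm E[e^{-\lambda\Delta}\mid x_k]\le1-\tfrac{\gamma^2}4x_k(1-x_k).$$

So $e^{-\lambda x_k/a}$ is a supermartingale, which gives (c).

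For $I\subset[u,u+3a]$, the process $\min\{1,e^{-\lambda(x_k-u)/a}\}$ is a supermartingale in $[0,1]$. On $I$ its expected decrease is at least $c\,x_k(1-x_k)$. This gives (a).

Cover $[af/8,1-af/8]$ by intervals of length $a$. By (a), the mean exit time from this set is at most $\sum_{1\le j\le 1/a}C/(ja)\le CL/a$. So the exit occurs within $8CL/a$ activations with probability at least $7/8$. By Lemma 1, the less likely action is afterwards never chosen with probability at least $7/8$. By the proof of that lemma, its probability then falls below $a^2$ within $\lceil3L/(af)\rceil$ further activations, except with probability at most $a$. This gives (b). ■

## III. Behavior of Time-Driven Cellular Learning Automata

We first show that bursty clocks produce any prescribed sequence of runs. We then show that late changes of preferred action are improvements, and finally combine the two facts.

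We also need a variant of the initial conditions. An ACLA is *restarted* if its first activation times are given distinct numbers in $[0,a^{-1/\nu}]$, the later waiting times are as before, and each cell initially holds its most likely action. All lemmas apply to restarted ACLA too, with the same proofs and constants.

### A. Runs of the Clocks

Let $\Lambda$ be a set of $n$ cells. Their activations, in order of time, are called *steps*, and $N_i(k)$ is the number of activations of $i$ among the first $k$ steps.

Fix a word $w=(i_1,\dots,i_\ell)$ of cells of $\Lambda$, positive integer *multipliers* $b_1,\dots,b_\ell$, and a large constant $\theta$. Put $B=2n+2+2\sum_r b_r$. For an integer $M\ge1/a$, put $t_r=4^r\theta M^{1/\nu}$. Let $E_w(M)$ be the following event.

- In $[0,3t_0]$, each cell has a number of activations in $(M,2M]$. We call this the *prelude*.
- In $[t_r,3t_r]$, cell $i_r$ has a number of activations in $(b_rM,2b_rM]$, for $r=1,\dots,\ell$.
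- There is no other step before $t_{\ell+1}$, and the next activation time $S_i$ of each cell lies in $[t_{\ell+1},2t_{\ell+1}]$.

On this event at most $BM$ steps precede $t_{\ell+1}$. The event is determined by the first $BM$ waiting times of each cell.

Let $Q_w$ be the law of the order of steps formed from three independent parts.

1. A prelude, in which the clock of each cell $i$ runs for $k_i$ activations. The $k_i$ are independent and uniform in $(M,2M]$, and we condition on all these activations occurring by time $3t_0$.
2. Runs of $i_1,\dots,i_\ell$, with independent lengths uniform in $(b_rM,2b_rM]$.
3. A *continuation*, generated by independent $S_i$ uniform in $[t_{\ell+1},2t_{\ell+1}]$ and followed by fresh waiting times.

*Lemma 4:* For every sufficiently large $\theta$, the following hold.

(a) For every event $A$ concerning the order of steps, $c\,Q_w(A)\le\mathrm P(A\cap E_w(M))\le C\,Q_w(A)$.

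(b) For every integer $M_0\ge1/a$ and every $H\ge1$, with probability at least $1-CH^{-c}$, the event $E_w(M)$ occurs for some $M=B^jM_0$ with $j\ge0$ and $BM\le HM_0$.

*Proof:* A sum of $N$ waiting times $\tau$ exceeds $t$ with probability at most $N\,\mathrm E\min(\tau/t,1)\le CNt^{-\nu}$. In particular,

$$\mathrm P(T_{i,N}>t)\le CNt^{-\nu}\qquad(N\ge1/a). \tag{5}$$

For large $\theta$, a sum of at most $BM$ waiting times is therefore at most $t_0$ with probability at least $1/2$. So the conditioning in $Q_w$ is on an event of probability at least $2^{-n}$.

(a) Fix the $n+\ell$ numbers of activations and the activation times of the prelude. The event requires $n+\ell$ specified waiting times each to carry a cell from a time at most $3t_{r-1}$ into $[t_r,2t_r]$, for the appropriate $r$. Such a waiting time lies in $[t_0,2t_{\ell+1}]$, where the density is comparable to $M^{-1-1/\nu}$. The waiting times inside a run keep it in its window with probability between $1/2$ and $1$.

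Integrate the waiting times successively. The probability of $E_w(M)$ with these counts and with $(S_i)\in dS$ is comparable to $M^{-n-\ell}M^{-n/\nu}\,dS$. The later waiting times are unconstrained. This proves (a). It also shows that, given the first $M$ waiting times of each cell, $E_w(M)$ has probability at least some $c_3>0$ whenever all $T_{i,M}\le t_0$.

(b) Put $M_j=B^jM_0$. Let $\mathcal G_j$ be generated by the first $M_j$ waiting times of each cell, and put

$$U_j=\sum_i\bigl(T_{i,M_j}/M_j^{1/\nu}\bigr)^{\nu/2}.$$

The tail bound, subadditivity of $t^{\nu/2}$ and $B\ge4$ give

$$\mathrm EU_0\le C_0,\qquad \mathrm E[U_{j+1}\mid\mathcal G_j]\le U_j/2+C_0,$$

with $C_0$ independent of $\theta$. Take $\theta^{\nu/2}\ge4C_0$ and $A_0=2C_0/c_3$, and consider

$$\mathrm E\bigl[(A_0+U_{j+1})\mathbf 1\{E_w(M_j)\text{ fails}\}\mid\mathcal G_j\bigr].$$

If $U_j\le4C_0$, this is at most $(1-c_3/2)A_0+U_j/2$. Otherwise it is at most $A_0+3U_j/4$. In both cases it is at most $(1-c)(A_0+U_j)$. Since $E_w(M_j)\in\mathcal G_{j+1}$, the first $J$ events all fail with probability at most $C(1-c)^J$. Take $J=\lfloor\log_BH\rfloor$. ■

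Put $K=\lceil32/\gamma\rceil$ and call the multipliers $b_r=K^r$ *geometric*. With these multipliers, cell $i_r$ has at most $4K^{r-1}M$ activations before run $r$. Suppose that $\Lambda$ contains the neighbors of all letters of $w$ and that $\sqrt L/a\le M\le L/(10aB)$. Then Lemma 2(b) applies to every run of $E_w(M)$. By Lemma 4(b), $E_w(M)$ occurs for such an $M$ with probability at least $1-CL^{-c}$.

We combine this with the usual construction of a *fixing word* (see [18]). Suppose that there are finitely many profiles, and that a set $G$ of them is closed under best replies and can be reached from each profile by best replies. Then best replies along a single word lead every profile into $G$. Indeed, list the profiles and, for each in turn, append a word that leads its current image into $G$.

### B. The Stability Property

For the rest of this section, $V=\Lambda$ consists of $n\ge2$ cells with actions $0$ and $1$. The *state* of cell $i$ is $(\alpha_i,q_i)$, where $q_i\in(0,1)$ is the probability of the action it does not hold. Let $\mu_i$ be the product of counting measure in $\alpha_i$ and $dq_i/q_i$, and let $\mu=\bigotimes_i\mu_i$.

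*Lemma 5:* If the law of the state is at most $A\mu$ before the activation of a given cell, then it is at most $A\mu$ afterwards.

*Proof:* Let $x$ be the probability of action $1$ in the activated cell $i$. Then

$$\mu_i=\frac{dx}{x(1-x)}\,\bigl(x\,\delta_1+(1-x)\,\delta_0\bigr),$$

so redrawing $\alpha_i$ preserves $\mu$. Next, with a probability that depends only on $\alpha$, the update multiplies $q_i$ by $1-a$ and leaves $\alpha$ unchanged. This multiplication maps $dq_i/q_i$ to its restriction to $(0,1-a)$. Hence the image of $\mu$ is at most $\mu$. ■

Let $v_i(k)$ be the smaller action probability of cell $i$ after step $k$. The cell is *undecided* at step $k$ if $v_i(k)\ge(ak)^{-2}$. Put $\epsilon=1/(4n)$ and $k_{\max}=\lfloor L^{1+\epsilon}/a\rfloor$. In the next two lemmas, $c,C,R_0$ do not depend on $p(0)$. Only the required smallness of $a$ depends on $p_*$.

*Lemma 6:* For $R_0\le R\le L^{1+\epsilon}$, the probability that two cells are undecided at the same step in $[R/a,2R/a]$ is at most $CR^{-c}$.

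*Proof:* *Reduction.* Take $w=(1,\dots,n)$ with all multipliers $1$. By Lemma 4(b), except with probability $CR^{-c}$, the event $E_w(M)$ occurs for one of $O(\log R)$ values of $M$ satisfying

$$aM\ge R^{1-2\epsilon},\qquad BM\le R^{1-\epsilon}/a .$$

By Lemma 4(a), it suffices to prove the bound under $Q_w$ for each such $M$. Fix the order of steps in the prelude and in the continuation. Let $k_0\le BM$ be the last step of the runs. Since $R^{1-\epsilon}\le L^{1-\epsilon^2}$, (3) holds up to $k_0$.

For $s=1,2$, let $D_s$ be the set of states such that

- two cells have $v_i\ge R^{-2}/(16s)$, and
- every action probability is within a factor $s\,e^{6R}$ of its initial value.

As $\mu$ is Lebesgue measure in the coordinates $\log q_i$,

$$\mu(D_2)\le C(\log R)^2R^{n-2}. \tag{6}$$

A step multiplies an action probability by at least $1-a$, and $p_{iy}(k)(1+a)^{-k}$ is a supermartingale. So the second condition of $D_1$ holds for all $k\le3R/a$, except with probability $2ne^{-R}$. Also, $\lfloor1/a\rfloor$ steps reduce $v_i$ by a factor of at most $4$. It therefore suffices to bound the probability that the state is in $D_1$ after $j\lfloor1/a\rfloor$ steps of the continuation, for some $0\le j\le6R$.

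*Spreading.* Divide $(0,1)$ into $\lceil1/a\rceil$ equal intervals. A *box* specifies, for each cell, the held action and the interval containing $q_i$. We consider only intervals $I$ permitted by (3). On the $a$-neighborhood $I^+$ of such an interval, $q$ varies by a factor of at most $2$.

For the run of cell $i$ to end in $\{y\}\times I$, the probability $1-p_{iy}$ must lie in $I^+$ before the last activation, and $y$ must then be chosen. The length of the run is uniform over $M$ values and independent of the past. By Lemma 3(a), the conditional probability of this ending is at most

$$\frac1M\,\mathrm E\sum_{l\ge0} p_{iy}^{(l)}\,\mathbf 1\{1-p_{iy}^{(l)}\in I^+\}\le\frac C{M\inf I}\le\frac C{aM}\,\mu_i(\{y\}\times I),$$

where $p_{iy}^{(l)}$ is the value after $l$ activations of an indefinitely continued run. Later runs do not change the state of cell $i$. Multiplying over the cells, the state at step $k_0$ lies in any given box with probability at most $CR^{-n+1/2}\mu(\text{box})$.

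*Smoothing.* Start a second copy of the continuation from a state drawn from $\mu$ conditioned on the box of the true state. Its initial law is at most $CR^{-n+1/2}\mu$. By Lemma 5, this remains so after every step.

We compare the two copies given their initial states. Suppose that they have seen the same choices and rewards, and that cell $i$ has been rewarded $r$ times. Its probabilities in the two copies then differ by at most $a(1-a)^r$, and all of them are at least $\frac12a^{1/5}(1-a)^r$. In particular they agree within a factor of $2$.

The relative entropy between Bernoulli laws with means $x$ and $x'$ is at most $(x-x')^2/(x'(1-x'))$. So the next choice of cell $i$ contributes at most $4a^{9/5}(1-a)^r$ to the relative entropy between the two histories. Rewards contribute nothing. After $l$ activations of the cell, $\mathrm E(1-a)^r\le(1-af)^l$. The total relative entropy is therefore at most $4na^{4/5}/f$. By Pinsker's inequality, the copies can be coupled to have the same choices and rewards, except with probability $Ca^{2/5}$.

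*Conclusion.* If the coupling succeeds and the true state is in $D_1$, then the second copy is in $D_2$. By (6), the required probability is at most

$$CR\cdot R^{-n+1/2}(\log R)^2R^{n-2}+Ca^{2/5}\le CR^{-1/3}.$$

This absorbs the union over the values of $M$. ■

We say that $p(k)$ is *near* a profile $z$ if $p_{iz_i}(k)\ge3/4$ for all $i$.

*Lemma 7:* Let $R_0\le R\le L$. Except with probability $CR^{-c}$, both of the following hold.

(a) $p(k_{\max})$ is near $\alpha^\infty$.

(b) If $R/a\le k_1\le k_2\le k_{\max}$, $p(k_1)$ is near $z$ and $p(k_2)$ is near $z'$, then an improvement path, possibly empty, leads from $z$ to $z'$.

*Proof:* (a) By Lemma 4(b), except with probability $CL^{-c}$, every cell has a run of length at least $L^{1+\epsilon/2}/a$ before step $k_{\max}$. Apply Lemma 3(b) repeatedly during this run. Except with probability $\exp(-cL^{\epsilon/2})$, the cell reaches $v_i\le a^2$. By Lemma 1, it then chooses only its more likely action, except with probability $a/f$.

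(b) We may assume three further properties.

1. No two cells are undecided at the same step in $[R/a,k_{\max}]$. This follows by summing Lemma 6 over $R,2R,4R,\dots$.
2. At most $1/(10a)$ steps $k\geq R/a$ are *exceptional*, meaning that after step $k$ some cell holds an action of probability less than $(ak)^{-2}$. The probability of an action does not decrease while it is held, so this action had probability less than $(ak)^{-2}$ when it was drawn. Given the clocks, step $k$ is thus exceptional with probability at most $n(ak)^{-2}$. By Markov's inequality the property fails with probability at most $C/R$.
3. The martingale part of every $p_{iy}(k)$, given the clocks, stays within $1/10$ of zero up to $k_{\max}$. By Doob's inequality this fails with probability at most $Ca^2k_{\max}$.

Define $z(k)$ for $k\ge k_1$ by starting from $z$ and switching $z_i$ whenever the other action of cell $i$ reaches probability $3/4$. Then $z(k_2)=z'$.

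Suppose that $z_i$ switches to $y$ at step $k$. Let $k'\geq k_1$ be the last earlier step with $p_{iy}(k')\le1/4$. On $[k',k]$ we have $v_i\ge1/8$, so cell $i$ is undecided. By property 1 no other cell is. Hence $z_{-i}$ is constant on $[k',k]$, and the other cells hold $z_{-i}$ except after exceptional steps.

At an activation of $i$, the drift of $p_{iy}$ is

$$a\,p_{iy}(1-p_{iy})\bigl(\mathcal F^i(y,\alpha_{-i})-\mathcal F^i(1-y,\alpha_{-i})\bigr).$$

If $y$ were not the best reply to $z_{-i}$, the drift could be positive only after exceptional steps. Properties 2 and 3 would give $p_{iy}(k)-p_{iy}(k')\le1/40+1/5$. But this difference is at least $1/2$. So every switch is an improvement by a single cell. ■

### C. Convergence Results

*Theorem 1:* Consider an ACLA with $n\ge 2$ two-action cells and bursty clocks, satisfying (2).

(a) The probability that $\alpha^\infty$ lies in no sink equilibrium is at most $C(\log 1/a)^{-c}$.

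(b) For every sink equilibrium $S$ and every $\eta>0$ there is $\delta>0$ with the following property. If $p_{iz_i}(0)\ge1-\delta$ for some $z\in S$ and all $i$, then $\liminf_{a\to0}\mathrm P(\alpha^\infty\in S)\ge1-\eta$.

(c) For every interior $p(0)$ and every profile $z$ in a sink equilibrium, $\liminf_{a\to0}\mathrm P(\alpha^\infty=z)>0$.

*Proof:* (a) With two actions, an improvement is a move to the best reply. So some fixing word leads every profile into a sink equilibrium. Append $(1,\dots,n)$ and use geometric multipliers. By the discussion after Lemma 4, except with probability $CL^{-c}$, the configuration is near a profile of a sink equilibrium at some step in $[\sqrt L/a,L/a]$. Apply Lemma 7 with $R=\sqrt L$.

(b) Suppose that $1-p_{iz_i}(0)\le e^{-2R}$ for all $i$. At step $\lceil R/a\rceil$ the mean of $1-p_{iz_i}$ is at most $2e^{-R}$, so $p$ is near $z$ except with probability $8ne^{-R}$. By Lemma 7, except with probability $CR^{-c}$,

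$$\alpha^\infty\in S,\ \text{ and } p(k)\text{ is near no profile outside } S \text{ for } R/a\le k\le k_{\max}. \tag{7}$$

Take $R$ large and $\delta=e^{-2R}$.

(c) Let $S$ be the sink equilibrium containing $z$. We proceed in two stages.

*Starting close to $z$.* We first find $R$ such that any restarted ACLA with all $1-p_{iz_i}(0)\le e^{-2R}$ ends at $z$ with probability at least a positive constant, once $a$ is small in terms of $p_*$.

For each $z'\in S$, form a word $w(z')$ from three pieces:

- the prefix $w_0=(1,\dots,n)$;
- the moving cells of an improvement path from $z'$ to $z$ that visits all of $S$;
- the cells that do not move on this path.

The cells of the last piece are constant on $S$, so they hold best replies throughout $S$. Thus best replies along the last two pieces lead from $z'$ to $z$, and every cell occurs in these pieces.

Call the last run of each cell *final*. Give the other runs geometric multipliers, and put $M=\lfloor\kappa L/a\rfloor$. Choose the constant $\kappa$ so small that the prelude and the non-final runs contain at most $L/(10a)$ steps. Give the final runs a multiplier at least $2C_1/\kappa$. Use one $\theta$ for all these words and for $w_0$ with geometric multipliers.

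By Lemma 4(a), $\mathrm P(E_{w_0}(M))\ge c_4>0$, where $c_4$ does not depend on $R$. Choose $R$ so that (7) fails with probability at most $c_4/4$. On $E_{w_0}(M)$, Lemma 2(b) shows that $p$ is near the held profile at the end of the runs, except with probability $o(1)$. Hence there is $z'\in S$ such that, with probability at least $2^{-n-1}c_4$, the event $E_{w_0}(M)$ occurs and this held profile is $z'$.

The order of steps up to the end of the prefix has the same law under $Q_{w_0}$ and $Q_{w(z')}$. By Lemma 4(a), with probability at least $c$, the event $E_{w(z')}(M)$ occurs and the held profile after the prefix is $z'$.

By Lemma 2(b), every non-final run ends at the best reply, except with probability $o(1)$. Each cell satisfies (3) when it enters its final run. By Lemma 3(b) and (c), with conditional probability at least $1/3$ it gives its best reply probability at least $1-a^2$ before the last activation of that run. By Lemma 1 it then chooses this action forever, except with probability $a/f$. Therefore $\mathrm P(\alpha^\infty=z)\ge c\,3^{-n}-o(1)$.

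*Starting anywhere.* Each $z_i$ is the best reply to some profile $\zeta^i$: either cell $i$ is constant on $S$, or some improvement inside $S$ moves it to $z_i$.

Take $M=\lceil1/a\rceil$ and the following word. For $i=1,\dots,n$ in turn, list the cells other than $i$ with multiplier $1$, and then cell $i$ with a large multiplier $b$. At the end, list all cells with multiplier $1$.

We work under $Q_w$. The prelude and the runs contain $O(1/a)$ steps, so all action probabilities stay above a constant $p_*'>0$. Each run therefore ends with any prescribed action with conditional probability at least $p_*'$. So, with probability bounded away from zero, the other cells hold $\zeta^i$ during the long run of each cell $i$, and the last held profile is $z$.

On this event, Lemma 2(a) shows that the final log-odds of each $z_i$ are at least $\gamma b-C$, except with probability $o(1)$. Here $C$ does not depend on $b$. For large $b$ we obtain $1-p_{iz_i}\le e^{-2R}$ for all $i$.

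Independently, with probability bounded away from zero, the times $S_i$ lie within $a^{-1/\nu}$ of each other. The continuation is then a restarted ACLA to which the first stage applies. The lower bound in Lemma 4(a) completes the proof. ■

*Corollary 1:* Under the assumptions of Theorem 1, for any interior $p(0)$, the probability that $\alpha^\infty$ is compatible tends to one as $a\to0$ if and only if the rule is weakly acyclic.

*Proof:* A two-action rule is weakly acyclic exactly when all its sink equilibria are single profiles. A larger sink equilibrium contains no compatible profile. Apply Theorem 1(a) and (c). ■

## IV. Time-Driven Cellular Learning Automata using Weakly Acyclic Rules

We now allow any number of actions and any lattice of bounded degree.

*Definition 5:* A set $W$ of cells is *self-enforcing* for a profile $z$ if, for every $j\in W$, the action $z_j$ is the best reply to every profile that agrees with $z$ on $W$. The rule is *weakly acyclic at cell $i$* if from every profile finitely many best replies lead to a profile with a finite self-enforcing set containing $i$.

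On a finite lattice, a weakly acyclic rule has this property at every cell, with $W=V$. For an infinite example, let a cell prefer action $1$ (transmit) to action $0$ exactly when no neighbor transmits. A transmitting cell and its silent neighbors form a self-enforcing set. If $i$ or one of its neighbors transmits, updating the neighbors of that cell produces such a set containing $i$. Otherwise, updating $i$ does.

*Theorem 2:* Suppose that the clocks are bursty, (2) holds, and the rule is weakly acyclic at cell $i$. Then $\alpha_i^\infty$ is the best reply to $\alpha^\infty$ with probability at least $1-C(\log1/a)^{-c}$.

*Proof:* The success of a given word and set $W$ in Definition 5 depends on finitely many coordinates of the initial profile. By compactness, finitely many pairs suffice for all profiles. Let $\Lambda_0$ be a finite set containing all their cells. Let $\Lambda$ consist of $\Lambda_0$ and its neighbors, and put $n=|\Lambda|$.

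Best replies do not alter a self-enforcing set. So there is a fixing word over $\Lambda_0$ that always produces a self-enforcing $W\subset\Lambda_0$ containing $i$. Append all cells of $\Lambda_0$ and use geometric multipliers.

Except with probability $CL^{-c}$, there is then a step $k_0\ge\sqrt L/a$, determined by the clocks, with two properties. The held profile $z$ at this step has such a set $W$. Moreover, by (4), $q_j=1-p_{jz_j}$ satisfies

$$q_j(k_0)\le m\,e^{-\gamma aN_j(k_0)/2}\qquad(j\in W). \tag{8}$$

Next we show that, except with probability $CL^{-c}$,

$$aN_j(k)\ge\sqrt{ak}\qquad(j\in\Lambda,\ k\ge\sqrt L/a). \tag{9}$$

For $x=2^s\sqrt L$, $s\ge0$, put $N=\lceil\sqrt{2x}/a\rceil$ and $N'=\lceil x/(na)\rceil$. If $N_j(\lceil x/a\rceil)<N$, then $T_{l,N'}<T_{j,N}$ for some $l\in\Lambda$. Take $t^\nu=\sqrt{NN'}$. By (5) and Definition 2,

$$\mathrm P(T_{j,N}>t)+\mathrm P(T_{l,N'}\le t)\le CNt^{-\nu}+(1-ct^{-\nu})^{N'}\le Cx^{-1/4}.$$

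Summing over $s,j,l$ proves (9).

Condition on the clocks and on the history up to $k_0$, and assume (8) and (9). Call a later step *bad* if just before it some $j\in W$ holds an action other than $z_j$. Let $D(k)$ count the bad steps up to $k$. Let $\sigma$ be the first $k\geq k_0$ at which $D(k)\ge1/a$ or $q_j(k)>1/2$ for some $j\in W$.

At an activation of $j\in W$, the expected new value of $q_j$ is

$$q_j-a(1-q_j)\sum_{r\ne z_j}p_{jr}\bigl(\mathcal F^j(z_j,\alpha_{-j})-\mathcal F^j(r,\alpha_{-j})\bigr).$$

This is always at most $(1+a)q_j$. It is at most $(1-\gamma a/2)q_j$ if the step is not bad and $q_j\le1/2$. Hence

$$q_j(k)\exp\bigl(\gamma aN_j(k)/2-2aD(k)\bigr),$$

stopped at $\sigma$, is a supermartingale. By (8), its initial value is at most $m$.

Up to $\sigma$ we have $aD(k)\le2$. By (9), the probability of stopping with some $q_j>1/2$ is therefore at most $Ce^{-cL^{1/4}}$, and

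$$\mathrm E[q_j(k);\,k\le\sigma]\le Ce^{-\gamma\sqrt{ak}/2}.$$

Step $k$ is bad only if some $j\in W$ chose an action other than $z_j$ at its last activation before $k$. That activation must come after $k_0$, and just before it the cell had been activated at least $N_j(k)-2$ times. The same supermartingale thus gives

$$\mathrm P(k\le\sigma,\ k\text{ is bad})\le Ce^{-\gamma\sqrt{ak}/2}.$$

Summing over $k>k_0$ yields $\mathrm ED(\sigma)\le(C/a)e^{-cL^{1/4}}$. By Markov's inequality, $\sigma=\infty$ except with probability $Ce^{-cL^{1/4}}$. In that case only finitely many steps are bad, so $\alpha^\infty$ agrees with $z$ on the self-enforcing set $W\ni i$. ■

Weak acyclicity is typical when all cells interact. Johnston, Savery, Scott and Tarbush [19, Theorem 1] proved that there are $c,\delta>0$ with the following property. Among the ordinal $n$-player games without ties that have a pure Nash equilibrium, with given action sets of size at most $\delta\sqrt{n/\log n}$, all but a fraction $e^{-cn}$ are weakly acyclic. Theorem 2 applies to every rule satisfying (2) that induces one of these weakly acyclic games.

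## V. Examples

The first example shows that the preceding results depend on the clocks. Call the activation *regular* if there are $s\in(0,1)$ and rates $\rho_i>0$ such that, almost surely, cell $i$ is activated $\rho_it+O(t^s)$ times up to time $t$. By the Marcinkiewicz–Zygmund strong law, this covers independent identically distributed waiting times with a finite moment of order greater than one. In particular it covers the step-driven ACLA of [1] and the synchronous CLA. Cells activated simultaneously first choose their actions and are then rewarded.

Take three cells with actions $0,1$ and the rule $\mathcal F^i=\frac12+(\alpha_i-\frac12)g_i(\alpha)$, where

$$g_1=\frac{2\alpha_2-1+2\alpha_3}4,\qquad g_2=\frac{1-2\alpha_1+2\alpha_3}4,\qquad g_3=\frac{4\alpha_2-3}4. \tag{10}$$

When $\alpha_3=0$, the best replies of cells 1 and 2 cycle through all four pairs. Cell 3 prefers $1$ when $\alpha_2=1$. When $\alpha_3=1$, cells 1 and 2 prefer $1$. So the rule is weakly acyclic, and its only sink equilibrium is $\{(1,1,1)\}$. With bursty clocks it ends there with probability tending to one, from every interior start.

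*Theorem 3:* For the rule (10) and any regular activation, there is a nonempty open set of interior starts from which $\mathrm P(\alpha_3^\infty=0)\to1$ as $a\to0$.

*Proof:* By dominated convergence we may fix the activation times. Let $x_i$ be the probability of action $1$. Put $T=60L/(\rho_3a)$ and $\eta=(1-s)/8$, and cover $[0,T]$ by consecutive windows of length $h=a^{-(1+s)/2}$. In each window, cell $i$ has $\rho_ih+O(T^s)$ activations and $x$ changes by $O(ah)$.

An action of cell $j$ is held during at most $O(T^s)$ activations of cell $i$. So the sum of $\alpha_j-x_j$ over the activations of $i$ in a window is, up to $O(ah)$, a weighted sum of martingale differences. The weights are $O(T^s)$ and total $O(h)$.

Apply Azuma's inequality to these sums and to the martingale parts of the $x_i$. With probability $1-o(1)$, in every window, the average of $g_i(\alpha)$ over the activations of $i$ is $g_i(x)+O(a^\eta)$, and

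$$\Delta x_i=ah\bigl[\rho_ix_i(1-x_i)g_i(x)+O(a^\eta)\bigr]. \tag{11}$$

Here $x$ is taken at the start of the window, and the $g_i$ are extended affinely. Put

$$Y(x)=-\sum_{i=1}^2\rho_i^{-1}\log\bigl(4x_i(1-x_i)\bigr)+16x_3/\rho_3 .$$

Choose $\delta>0$ so that $Y\le2\delta$ implies $x_1,x_2\in[3/8,5/8]$ and $x_3\le1/2$. On this set $(1-x_3)g_3(x)\le-1/16$, and (11) gives

$$\Delta Y\le ah\bigl[x_3(x_1+x_2-1)-x_3+O(a^\eta)\bigr]\le Ca^{1+\eta}h .$$

The total increase up to time $T$ is $O(La^\eta)=o(1)$. So if $Y<\delta$ initially, then $Y\le2\delta$ throughout.

Let $\Pi$ be the product of the factors $1+a(1-x_3)g_3(\alpha)$ over the activations of cell 3. Then $x_3/\Pi$ is a martingale, so at time $T$ it is at most $1/a$ with probability at least $1-a$. The window averages give $\Pi\le e^{-\rho_3aT/20}=a^3$. Hence $x_3\le a^2$ at time $T$ with probability $1-o(1)$, and Lemma 1 completes the proof. ■

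The second example shows that commutativity cannot replace weak acyclicity, under any activation. Take a ring of $n\ge4$ cells with actions in $\mathbb Z_3$. Reward a cell with probability $3/4$ if its action and those of its two neighbors form a multiset $\{y,y,y+1\}$, and with probability $1/4$ otherwise. This rule is uniform and symmetric in its three arguments, hence commutative in the sense of [1].

Any two actions have exactly one completion to such a multiset. In a compatible profile, every three consecutive actions therefore form one, and $\alpha_{i+3}=\alpha_i$ for all $i$. If $3$ does not divide $n$, the profile is constant, which is impossible. So there is no compatible profile, and Theorem 6 of [1] does not hold as stated on such rings.

## VI. Conclusions

The clocks of an ACLA affect what it learns. With bursty clocks, positive rewards and no ties, the limiting outcomes of a finite two-action ACLA are exactly the profiles of its sink equilibria. Weak acyclicity is then necessary and sufficient for a compatible outcome with probability tending to one. Its local form is sufficient for any number of actions and on infinite lattices. With regular activation, weak acyclicity does not suffice.

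Our error bounds decay only as a power of $\log(1/a)$, with constants that depend on the rule. We have not determined the exact set of outcomes for three or more actions.

## References

[1] H. Beigy and M. R. Meybodi, "Asynchronous cellular learning automata," in *Proc. 10th Annual Conference of the Computer Society of Iran*, 2005.

[2] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*. Prentice-Hall, 1989.

[3] P. S. Sastry, V. V. Phansalkar, and M. A. L. Thathachar, "Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information," *IEEE Trans. Systems, Man, and Cybernetics*, vol. 24, 1994.

[4] T. Börgers and R. Sarin, "Learning through reinforcement and replicator dynamics," *J. Economic Theory*, vol. 77, 1997.

[5] P. Coucheney, B. Gaujal, and P. Mertikopoulos, "Penalty-regulated dynamics and robust learning procedures in games," arXiv:1303.2270.

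[6] B. Swenson, S. Kar, J. Xavier, and D. S. Leslie, "Robustness properties in fictitious-play-type algorithms," arXiv:1609.08830.

[7] M. Goemans, V. Mirrokni, and A. Vetta, "Sink equilibria and convergence," in *Proc. FOCS*, 2005.

[8] C. Papadimitriou and G. Piliouras, "Game dynamics as the meaning of a game," *ACM SIGecom Exchanges*, vol. 16, 2019.

[9] O. Biggar and I. Shames, "The replicator dynamic, chain components and the response graph," in *Proc. Algorithmic Learning Theory*, 2023.

[10] O. Biggar and C. Papadimitriou, "Sink equilibria and the attractors of learning in games," arXiv:2502.07975.

[11] J. R. Marden, H. P. Young, G. Arslan, and J. S. Shamma, "Payoff-based dynamics for multiplayer weakly acyclic games," *SIAM J. Control and Optimization*, vol. 48, 2009.

[12] G. C. Chasparis, "Aspiration-based perturbed learning automata in weakly-acyclic games with noisy utility measurements," arXiv:2511.18418.

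[13] B. Yongacoglu, G. Arslan, and S. Yüksel, "Unsynchronized decentralized Q-learning: Two timescale analysis by persistence," arXiv:2308.03239.

[14] A.-L. Barabási, "The origin of bursts and heavy tails in human dynamics," *Nature*, vol. 435, 2005.

[15] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[16] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, 1993.

[17] M. F. Norman, "On the linear model with two absorbing barriers," *J. Mathematical Psychology*, vol. 5, 1968.

[18] J. Aracena, M. Gadouleau, A. Richard, and L. Salinas, "Fixing monotone Boolean networks asynchronously," *Information and Computation*, vol. 274, 2020.

[19] T. Johnston, M. Savery, A. Scott, and B. Tarbush, "Game connectivity and adaptive dynamics," arXiv:2309.10609.
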